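# The existence of a controllable chain of identical linear cells is undecidable in positive characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fong, Sobociński and Rapisarda characterised the controllable linear time-invariant systems as the spans of polynomial matrices, and proposed using this to analyse networks compositionally. We establish a limit on any such analysis.

Over a field of characteristic $p>0$, connect $n$ copies of one feed-forward cell, with coefficients in $\mathbb F_p$, between two fixed stateless terminations. We prove that it is undecidable whether the resulting behaviour is controllable for some $n$. This holds for a fixed number of wires, depending on $p$, and even when every proper segment of every chain is controllable.

The algebraic core is a theorem on linear recurrence sequences $u,v$ over $\mathbb F_p[s]$: it is undecidable whether $u_n$ divides $v_n$ for some $n$. The same holds over every infinite finitely generated integral domain of positive characteristic, although the Skolem problem is decidable over all of these rings.

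## 1 Introduction

This paper concerns what can be inferred about a family of networks from the single component out of which they are built. Fong, Sobociński and Rapisarda [FSR] gave a complete equational theory for signal flow graphs acting on biinfinite streams. From it they obtained a test for controllability, and a sufficient condition for a composite of two controllable systems to be controllable. They suggested multiagent and spatially interconnected systems as an application. Such systems come in families, and the simplest family is a chain of identical cells.

An example over $\mathbb F_2$ shows what can happen. Write $s$ for the one-step delay, and let the cell consist of three parallel wires with gains $1+s$, $s$ and $1$. On the left of $n$ such cells, copy a hidden stream $z$ onto all three wires. On the right, join the last two wires and observe the first. The observable behaviour is
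$$\{\,(1+s)^n z \mid s^n z=z\,\}. \tag{1}$$

For $n=3$, the stream $z=\dots110110\dots$ is observed unchanged. Every observable stream is periodic, so this one cannot be steered to zero, and the chain is not controllable. For $n=4$ we have $(1+s)^4=1+s^4$. Only the zero stream is observed, and the chain is controllable. In general, (1) is controllable exactly when $n$ is a power of $2$.

A finite automaton reading the digits of $n$ recognises this pattern, and there is reason to expect that of every cell. The entries of the powers of a matrix are linear recurrence sequences. Derksen [De] proved that over a field of characteristic $p$ their zero sets are effectively recognised by automata. The Skolem problem, which asks whether a recurrence has a zero, is therefore decidable there. Derksen and Masser [DM] treated several indices, and Dong and Shafrir [DS1, DS2] extended the theory to rings of positive characteristic.

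We show that the expectation fails: the controllable lengths of a single cell can encode the halting problem.

The technical reason is that controllability of a chain is a divisibility $u_n\mid v_n$ between two recurrences, rather than the vanishing of one. Such divisibilities are the subject of the *quotient problem*. In characteristic zero, Corvaja and Zannier [CZ] showed, under a nondegeneracy hypothesis, that infinitely many solutions force an algebraic relation between the sequences; see [Sa, NR] for refinements. Silverman [Si] showed that common divisors behave differently over $\mathbb F_p[s]$. To our knowledge, no undecidability result for the one-index quotient problem was known.

The nearest undecidability results have more freedom at their disposal. They use several independent exponents in characteristic zero [BH, DM, Do], constrained control inputs [FO], or unknowns ranging over a whole ring of functions [Dn, Ph]. Here the only unknown is the length of the chain.

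In summary, our contributions are:

- undecidability of whether $u_n\mid v_n$ for some $n$, over $\mathbb F_p[s]$ and with a fixed recurrence relation (Theorem 5.4), and hence over every infinite finitely generated domain of characteristic $p$ (Corollary 5.5);
- undecidability, in characteristic $p$, of whether a cell of fixed width has a controllable chain (Theorem 6.1);
- as the means to both, existential definitions of $a+b$ and $ab$ using only divisibility between polynomials in $s$ and Frobenius powers $s^{q^a},s^{q^b},\dots$ (§4).

We do not settle characteristic zero, nor the question of whether *all* lengths are controllable.

**Structure of the paper.** After the preliminaries, §3 translates controllability of chains into divisibility. In §4 we define arithmetic on Frobenius exponents, and in §5 we pack all the exponents into one index. We return to controllability in §6.

## 2 Preliminaries

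Throughout, $p$ is a prime, $\mathsf k$ is a field of characteristic $p$, and $\mathbb P=\{1,2,\dots\}$.

Unless stated otherwise, $f\mid g$ between polynomials means divisibility in the Laurent ring $\mathbb F_p[s,s^{-1}]$. For $f\ne0$, this says that $g/f$ has no pole at a nonzero point of $\overline{\mathbb F}_p$. It is equivalent to divisibility in $\mathsf k[s,s^{-1}]$.

The ring $\mathsf k[s,s^{-1}]$ acts on $\mathsf k^{\mathbb Z}$ by $(sy)(t)=y(t-1)$. A **behaviour** $m\to m'$ is a subspace of $(\mathsf k^{\mathbb Z})^{m+m'}$ that is the kernel of a matrix over this ring. Behaviours are closed under relational composition, which we write from left to right with a semicolon [FSR, §3]. We identify a matrix with its graph.

A behaviour $\mathscr B$ is **controllable** if, for all $y,y'\in\mathscr B$ and $t_0\in\mathbb Z$, there are $y''\in\mathscr B$ and $t_1>t_0$ such that $y''(t)=y(t)$ for $t\le t_0$ and $y''(t)=y'(t-t_1)$ for $t\ge t_1$.

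**Proposition 2.1** (Willems [Wi1, Wi2]; see [FSR, §§4.4, 6.1]).

1. *A behaviour is controllable iff it is the image of a matrix over $\mathsf k[s,s^{-1}]$.*
2. *For $u,v\in\mathsf k[s,s^{-1}]$ acting on $\mathsf k^{\mathbb Z}$, we have $\ker u\subseteq\ker v$ iff $u\mid v$.*

A **recurrence** over a commutative ring is a sequence $u_n=\alpha M^n\beta$, $n\ge0$, where $M$ is a square matrix, $\alpha$ a row and $\beta$ a column over that ring. By the Cayley–Hamilton theorem, it satisfies the linear recurrence relation given by the characteristic polynomial of $M$. Direct sums and Kronecker products show that recurrences are closed under termwise sums and products.

Our source of undecidability is the following.

**Theorem 2.2** (Davis, Putnam, Robinson, Matiyasevich [Ma]). *For each recursively enumerable $E\subseteq\mathbb P$ there are expressions $P,Q$, built from variables, $1$, $+$ and $\times$, such that $x\in E$ iff $P(x,\mathbf y)=Q(x,\mathbf y)$ for some tuple $\mathbf y$ of positive integers.*

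## 3 Chains of identical cells

For $m\ge3$, define the stateless terminations
$$\mathsf{In}=\{\mathbf x\mid x_2=\dots=x_m=0\}\colon 0\to m,$$
$$\mathsf{Out}=\{(\mathbf x,y)\mid x_2=0,\ y=x_3\}\colon m\to1.$$
The first puts an arbitrary stream on wire 1 and zero on the others. The second clamps wire 2 to zero, exposes wire 3 and discards the rest.

**Definition 3.1.** A **cell** of width $m$ is an $m\times m$ matrix $A$ over $\mathbb F_p[s]$. Its **chain** of length $n\ge1$ is the behaviour
$$\mathscr C_n(A)=\mathsf{In}\,;A^n\,;\mathsf{Out}\colon 0\to1.$$
The **proper segments** of its chains are the behaviours $\mathsf{In}\,;A^j$, $A^j$ and $A^j;\mathsf{Out}$, for $j\ge0$.

A cell can thus be drawn as a signal flow graph without feedback.

**Lemma 3.2.** *Let $u=(A^n)_{21}$ and $v=(A^n)_{31}$. If $u=0$, then $\mathscr C_n(A)$ is controllable. If $u\ne0$, then*
$$\mathscr C_n(A)\text{ is controllable}\iff \mathscr C_n(A)=\{0\}\iff u\mid v.$$

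*Proof.* By definition, $\mathscr C_n(A)=\{vz\mid uz=0\}$. If $u=0$, this is an image, so it is controllable.

Suppose $u\ne0$. Every trajectory $y$ satisfies $uy=0$. This difference equation can be solved forwards and backwards, so a trajectory that vanishes on a half-line is zero. If the chain is controllable, steer the zero trajectory onto an arbitrary trajectory $y'$. The connecting trajectory vanishes in the past, hence everywhere. Then $y'$ vanishes in the future, hence everywhere.

Conversely, $\{0\}$ is controllable. The second equivalence is Proposition 2.1(2). ∎

Every pair of recurrences arises from a cell.

**Lemma 3.3.** *Let $u_n=\alpha M^n\beta$ and $v_n=\alpha'M^n\beta$ be recurrences over $\mathbb F_p[s]$, with $M$ of size $d$. One can compute a cell $A$ of width $d+4$ such that $(A^n)_{21}=u_n$ and $(A^n)_{31}=v_n$ for all $n\ge1$, and all proper segments are controllable.*

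*Proof.* Write $\xi$ for the last $d$ wires, and put
$$A(x_1,x_2,x_3,x_4,\xi)=(0,\ \alpha\xi'+x_4,\ \alpha'\xi',\ x_4,\ \xi'),\qquad \xi'=M(\xi+\beta x_1).$$
By induction, $A^n(z,0,0,0,0)=(0,u_nz,v_nz,0,M^n\beta z)$ for $n\ge1$.

The behaviours $\mathsf{In}\,;A^j$, $A^j$ and $\mathsf{Out}$ are evidently images. For $j\ge1$, the second coordinate of $A^j\mathbf x$ is $x_4$ plus a linear expression in $x_1$ and $\xi$. We can solve the clamping equation for $x_4$, so $A^j;\mathsf{Out}$ is an image too. Now apply Proposition 2.1(1). ∎

## 4 Arithmetic on Frobenius exponents

In this section $q>1$ ranges over the powers of $p$, and all integer variables range over $\mathbb P$. We abbreviate
$$s_a=s^{q^a},$$
and write $\sigma$ for the automorphism $z\mapsto z^q$ of $\overline{\mathbb F}_p$.

### 4.1 Definable relations

A **term** in $r$ variables is a polynomial $T\in\mathbb F_p[s,Y_1,\dots,Y_r]$. Its value at $\mathbf a\in\mathbb P^r$ is
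$$T[\mathbf a]=T(s,s_{a_1},\dots,s_{a_r})\in\mathbb F_p[s].$$
A term $U$ is **admissible** for $q$ if, for every $\mathbf a$, the polynomial $U[\mathbf a]$ is nonzero and its nonzero roots have multiplicity at most $2$. This condition will let us merge many divisibilities into one.

**Definition 4.1.** A relation $E\subseteq\mathbb P^l$, which may depend on $q$, is **definable** if there is an $r\ge l$, *independent of $q$*, with the following property. For each $q$ there are finitely many pairs of terms $(U_j,V_j)$ in $r$ variables, with each $U_j$ admissible, such that
$$(a_1,\dots,a_l)\in E\iff\exists a_{l+1},\dots,a_r\ \ \forall j\ \ U_j[\mathbf a]\mid V_j[\mathbf a].$$

Definable relations are closed under conjunction, existential quantification, and adding, renaming or identifying variables. We need $r$ to be independent of $q$ because in §5 we take $q=p^r$.

**Lemma 4.2.** *The relations $b\equiv c\pmod a$, $a=1$, $a=b$, and $(a+i)\mid b$ for a fixed $i\ge0$ are definable.*

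*Proof.* The roots of $s_a-s$ are simple and form the field $\mathbb F_{q^a}$, on which $\sigma$ has order $a$. Hence
$$\begin{aligned}
b\equiv c \pmod a&\iff s_a-s\mid s_b-s_c,\\
a=1&\iff s_a-s\mid s^q-s,\\
(a+i)\mid b&\iff s_a^{q^i}-s\mid s_b-s.
\end{aligned}$$
Equality is mutual divisibility. ∎

### 4.2 Addition

The polynomial $s_{a+b}$ is the composite of $s_a$ and $s_b$, and composition is not an operation on terms. We reach it indirectly. Two polynomials that agree with powers of $\sigma$ on a large enough set must commute, and commutation is a strong constraint.

**Proposition 4.3.** *The relation $c=a+b$ is definable.*

*Proof.* For positive integers, $c=a+b$ iff $|b-c|=a$ and $|a-c|=b$. It therefore suffices to define $|b-c|=a$. Put
$$\mu=q^a+1,\qquad \nu=q^b+q^c,\qquad f=s^\mu+1=s\,s_a+1,\qquad g=s^\nu+1=s_bs_c+1.$$
We claim that $|b-c|=a$ iff there are $d,e$ such that

- (i) $(h+1)\mid d$ and $(h+2)\mid d$ for each $h\in\{a,b,c\}$;
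- (ii) $s_d-f\mid s_e-g$.

The divisor in (ii) has derivative $-s_a$, so it is admissible.

Suppose $|b-c|=a$, and let $j=\min(b,c)$. Then $\nu=q^j\mu$, so $g=f^{q^j}$. Choose $d$ satisfying (i), and let $e=d+j$. Then $s_e-g=(s_d-f)^{q^j}$, which gives (ii).

Conversely, assume (i) and (ii), and let $h=\max(a,b,c)$. Then $\mu,\nu\le q^{h+1}$ and $d\ge(h+1)(h+2)>2h+2$, so $\mu\nu<q^d$. The polynomial $F=s_d-f$ has degree $q^d$ and constant term $-1$. In particular, (ii) holds in $\mathbb F_p[s]$. Modulo $F$ we have
$$f(g(s))\equiv f(s^{q^e})=f(s)^{q^e}\equiv s^{q^{d+e}}\equiv g(s)^{q^d}=g(s^{q^d})\equiv g(f(s)).$$
Both composites have degree $\mu\nu<\deg F$, so they are equal. That is,
$$(s^\nu+1)^\mu=(s^\mu+1)^\nu.$$

The number of distinct roots of $s^N+1$ is the prime-to-$p$ part of $N$. Hence the prime-to-$p$ part of $\nu$ is $q^a+1\ge3$. If $b=c$, that part is at most $2$, which is impossible. So $b\ne c$, and that part is $q^{|b-c|}+1$. Thus $|b-c|=a$. ∎

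We may now use the relation $<$, and introduce a new variable for any sum of variables and ones. When checking admissibility, we must still allow the new variables to take arbitrary values.

### 4.3 Divisibility of integers and quantification over a field

**Lemma 4.4.** *Let $P,Q$ be polynomials over $\mathbb Z$ in $l$ variables, where $P$ has constant term $\pm1$. Then the integer divisibility*
$$P(q^{a_1},\dots,q^{a_l})\mid Q(q^{a_1},\dots,q^{a_l})$$
*is a definable relation.*

*Proof.* Each nonconstant monomial evaluates to $q^c$, where $c$ is a sum of variables. Introducing these sums as new variables, we may assume that $P$ and $Q$ have degree at most one.

Write the value of $P$ as $N=N_+-N_-$, by separating positive and negative coefficients. Then $s^{N_+}-s^{N_-}$ is the value of a term, and is a unit multiple of $s^N-1$. For all values of the variables, $N\equiv\pm1\pmod p$, so this term is admissible. Treat the value $N'$ of $Q$ in the same way. Finally, $s^N-1\mid s^{N'}-1$ iff $N\mid N'$. ∎

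**Lemma 4.5.** *For fixed terms $B,C$, the following relation on $(\mathbf a,e)$ is definable: every root of $B[\mathbf a]$ in $\mathbb F_{q^e}^\times$ is a root of $C[\mathbf a]$.*

*Proof.* We suppress $[\mathbf a]$. Let $G=B^p+s_e-s$. Both $G$ and $s_e-s$ have derivative $-1$, so their product is admissible.

The polynomial $G^{q^e}$ is obtained from $G$ by replacing $s$ with $s_e$, and each $s_c$ with $s_{c+e}$. After introducing the sums $c+e$ as variables, it is the value of a term. So we may impose
$$(s_e-s)\,G\ \mid\ C\,(G-G^{q^e}).$$
Cancelling $G\ne0$, this says that $C\,(1-G^{q^e-1})$ vanishes on $\mathbb F_{q^e}^\times$. On that set $G=B^p$, so the second factor is $1$ at the roots of $B$ and $0$ elsewhere. ∎

### 4.4 Multiplication

Addition and divisibility of exponents are not enough, since their existential theory is decidable [Be, Li]. To multiply, we start from a congruence familiar from work on Hilbert's tenth problem. For the rest of this section, let $D=q^b-1$. Expanding $(1+D)^j$ gives
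$$\frac{q^{bj}-1}{D}\equiv j\pmod D. \tag{2}$$
Dong [Do] uses the analogous expansion modulo $(X-1)^3$ in $\mathbb Z[X,X^{-1}]$, where it gives exact products.

Here (2) gives products only modulo $D$. Moreover, $D$ is not one of our variables, so Lemma 4.2 does not provide congruences modulo $D$. The key step is to force a variable $w$ to have a large factor in common with $D$. We do so by counting dimensions in a Kummer extension of $\mathbb F_{q^b}$.

**Definition 4.6.** The relation $K(b,w)$ holds if there is a multiple $e$ of $bD$ with the following property. Whenever $z\in\mathbb F_{q^e}$ and $y=\sigma^wz-z$ is nonzero,
$$\frac{\sigma^by}{y}\in\mathbb F_{q^b}\quad\Longrightarrow\quad\frac{\sigma^by}{y}\in\mathbb F_q. \tag{3}$$

**Lemma 4.7.**

1. *The relation $K$ is definable.*
2. *If $b\ge2$ and $K(b,w)$ holds, then $\gcd(w,bD)\ge b$.*
3. *If $b>q$ is prime, then $\gcd(b,D)=1$ and $K(b,D)$ holds.*

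*Proof.* (1) We have $D\mid q^e-1$ iff $b\mid e$. By (2), therefore, $bD\mid e$ iff $D^2\mid q^e-1$. This is definable by Lemma 4.4.

Clearing denominators, (3) becomes
$$y\,\sigma^{2b}y-(\sigma^by)^2=0\quad\Longrightarrow\quad y\,\sigma^{b+1}y-(\sigma y)(\sigma^by)=0.$$
This form holds trivially when $y=0$, and in particular when $z=0$. Now $y$ is the value at $z$ of $s_w-s$, and for $j\ge1$ the element $\sigma^jy$ is the value at $z$ of $s_{w+j}-s_j$. So Lemma 4.5 applies once the subscripts have been introduced as variables.

(2) Choose $\lambda\in\mathbb F_{q^b}\setminus\mathbb F_q$, and let
$$H=\{y\in\overline{\mathbb F}_p\mid y^{q^b}=\lambda y\}.$$
The defining polynomial is separable and $\mathbb F_q$-linear, so $H$ is an $\mathbb F_q$-space of dimension $b$. For $y\in H$ we have $\sigma^{bD}y=\lambda^Dy=y$. Thus $H$ lies in $L=\mathbb F_{q^{bD}}$, which is a subfield of $\mathbb F_{q^e}$.

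Let $t=\gcd(w,bD)$. The $\mathbb F_q$-linear map $\sigma^w-1\colon L\to L$ has kernel $\mathbb F_{q^t}$, so its image has codimension $t$ in $L$. By (3), the image meets $H$ only in $0$. Hence $b\le t$.

(3) Fermat's little theorem gives $D\equiv q-1\not\equiv0\pmod b$. Take $w=D$ and $e=bD$. Suppose that $z\in\mathbb F_{q^e}$, that $y=\sigma^wz-z\ne0$, and that $\lambda=\sigma^by/y$ lies in $\mathbb F_{q^b}\setminus\mathbb F_q$. Telescoping gives
$$\sum_{i=0}^{b-1}\sigma^{iw}y=\sigma^ez-z=0.$$
The $i$th summand is a nonzero eigenvector of the $\mathbb F_{q^b}$-linear map $\sigma^b$, with eigenvalue $\sigma^{iw}\lambda$. As $b$ is prime, $\lambda$ has degree $b$ over $\mathbb F_q$. As $\gcd(w,b)=1$, the $b$ eigenvalues are therefore distinct. So the summands are linearly independent, a contradiction. ∎

**Proposition 4.8.** *The relation $a_1a_2=a_3$ is definable.*

*Proof.* Let $a_4=1$ and $h=a_1+a_2+a_3$. We claim that $a_1a_2=a_3$ iff there are $b,b',w,m_1,\dots,m_4$ such that

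- (i) $h\mid b'$, $(h+1)\mid b'$ and $b'<b$;
- (ii) $K(b,w)$;
- (iii) $b\mid m_i$ and $m_i\equiv a_i\pmod w$, for $i=1,\dots,4$;
- (iv) $D^3\mid(q^{m_1}-1)(q^{m_2}-1)-(q^{m_3}-1)(q^{m_4}-1)$.

Each condition is definable by the preceding results. If $b$ divides every $m_i$, then (2) shows that (iv) is equivalent to
$$\frac{m_1}{b}\cdot\frac{m_2}{b}\equiv\frac{m_3}{b}\cdot\frac{m_4}{b}\pmod D. \tag{4}$$

Suppose $a_1a_2=a_3$. Take $b'=h(h+1)$, a prime $b>\max(b',q)$, and $w=D$. Then (i) holds, and Lemma 4.7(3) gives (ii) and $\gcd(b,D)=1$. The Chinese remainder theorem supplies $m_i$ satisfying (iii). Then $m_1m_2\equiv m_3m_4\pmod D$, and cancelling $b^2$ gives (4).

Conversely, assume (i)–(iv). Condition (i) gives $b>h^2$. Condition (iii) for $i=4$ gives $\gcd(b,w)=1$. By Lemma 4.7(2),
$$t:=\gcd(w,D)=\gcd(w,bD)\ge b>h^2.$$
Multiply (4) by $b^2$, reduce modulo $t$, and use (iii). This gives
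$$a_1a_2\equiv m_1m_2\equiv m_3m_4\equiv a_3\pmod t.$$
Both $a_1a_2$ and $a_3$ lie between $1$ and $h^2$, so they are equal. ∎

Combining Theorem 2.2 with Lemma 4.2 and Propositions 4.3 and 4.8 gives the result of this section.

**Theorem 4.9.** *Every recursively enumerable subset of $\mathbb P$ is definable.*

## 5 From many exponents to one index

We now turn a system of divisibilities in $r$ variables into a single divisibility between recurrences. First we merge the system.

**Lemma 5.1.** *Fix $q$, and let $(U_j,V_j)$, $1\le j\le J$, be pairs of terms with each $U_j$ admissible. There are terms $U,V$ such that, for all $\mathbf a$, we have $U[\mathbf a]\ne0$ and*
$$U[\mathbf a]\mid V[\mathbf a]\iff\forall j\ \ U_j[\mathbf a]\mid V_j[\mathbf a].$$

*Proof.* Let $U=\prod_jU_j^{3^j}$, and define $V$ by
$$V/U=\sum_j(V_j/U_j)^{3^j}.$$
Evaluate at $\mathbf a$. At any nonzero point, the $j$th summand is regular or has a pole of order $3^j$ or $2\cdot3^j$. Poles of different summands have different orders, so they cannot cancel. The sum is thus regular at the point iff every summand is. ∎

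Next we store the variables in the digits of the index. Fix $r\ge2$ and **let $q=p^r$**. For $\mathbf a\in\mathbb P^r$, put
$$\langle\mathbf a\rangle=\sum_{i=1}^r p^{\,ra_i-i}.$$
The exponents lie in different classes modulo $r$, so $\langle\mathbf a\rangle$ determines $\mathbf a$.

That recurrences can vanish on powers of $p$, and on sums of such powers, is well known [Le, De]. It has been used to embed hard Diophantine equations in orbit problems [CGSZ]. We also need recurrences that recover the individual summands.

**Lemma 5.2.** *There are recurrences $Z_n$ and $Y_1(n),\dots,Y_r(n)$ over $\mathbb F_p[s]$ such that*

1. *$Z_n=0$ iff $n=\langle\mathbf a\rangle$ for some $\mathbf a\in\mathbb P^r$;*
2. *$Y_i(\langle\mathbf a\rangle)=s_{a_i}$.*

*Proof.* Define
$$X_i(n)=\sum_{j\equiv p^{r-i}\ (\mathrm{mod}\ q-1)}\binom nj s^j.$$
This is an entry of $(I+s\Pi)^n$, where $\Pi$ is the cyclic permutation matrix of size $q-1$, so it is a recurrence. Put $Y_i(n)=X_i(n)^{p^i}$ and
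$$Z_n=\Big((1+s)^n-\prod_i\big(1+X_i(n)\big)\Big)^2+s\Big(s^n-\prod_iX_i(n)\Big)^2.$$
By parity of degrees, $f^2+sg^2=0$ iff $f=g=0$.

Suppose $n=\langle\mathbf a\rangle$. Then
$$(1+s)^n=\prod_i\big(1+s^{p^{ra_i-i}}\big).$$
The monomial indexed by $S\subseteq\{1,\dots,r\}$ has exponent congruent to $\sum_{i\in S}p^{r-i}$ modulo $q-1$. These sums are distinct integers in $[0,q-1]$, and $0<p^{r-i}<q-1$. So only $S=\{i\}$ contributes to $X_i(n)$, and $X_i(n)=s^{p^{ra_i-i}}$. This proves (2) and shows that $Z_n=0$.

Conversely, suppose $Z_n=0$. Then each $X_i(n)$ is nonzero, and it has no constant term. By unique factorisation,
$$1+X_i(n)=(1+s)^{n_i},\qquad n_i\ge1,\qquad \sum_i n_i=n.$$
Every positive exponent occurring in $(1+s)^{n_i}$ is therefore congruent to $p^{r-i}$ modulo $q-1$.

If $n_i$ were not a power of $p$, some $\binom{n_i}{j}$ with $0<j<n_i$ would be nonzero in $\mathbb F_p$. Then $j$, $n_i-j$ and $n_i$ would all be congruent to $p^{r-i}$. This would force $p^{r-i}\equiv0\pmod{q-1}$, which is false.

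So $n_i$ is a power of $p$ congruent to $p^{r-i}$. Since $p$ has order $r$ modulo $q-1$, we get $n_i=p^{ra_i-i}$ for some $a_i\ge1$. ∎

Finally, we make the divisibility fail at all unwanted indices.

**Lemma 5.3.** *Let $U,V,W\in\mathbb F_p[s]$ have degrees less than $N$, with $U$ and $W$ not both zero. Put*
$$u=s^NU+(1+s^{2N})W,\qquad v=s^{3N}(V+s^NW). \tag{5}$$
*Then $u\ne0$, and $u\mid v$ iff $W=0$ and $U\mid V$. If $u\mid v$, then $u$ divides $v$ in $\mathbb F_p[s]$ as well.*

*Proof.* If $W=0$, then $u=s^NU\ne0$ and $v=s^{3N}V$. The claims follow because $u$ vanishes at $0$ to order less than $2N$.

Suppose $W\ne0$. Call the difference between the highest and lowest exponents of a nonzero Laurent polynomial its *spread*. Spread is additive under multiplication. The lowest exponent of $u$ is that of $W$, and its highest is $2N+\deg W$. So $u$ is nonzero with spread at least $2N$. On the other hand, $V+s^NW$ is nonzero with degree less than $2N$, so $v$ has spread less than $2N$. Hence $u\nmid v$. ∎

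**Theorem 5.4.** *Let $p$ be a prime and let $E\subseteq\mathbb P$ be recursively enumerable. There are a square matrix $M$ and a column $\beta$ over $\mathbb F_p[s]$ with the following property. From $x\in\mathbb P$ one can compute rows $\alpha,\alpha'$ over $\mathbb F_p[s]$ such that the recurrences $u_n=\alpha M^n\beta$ and $v_n=\alpha'M^n\beta$ satisfy:*

1. *$u_n\ne0$ for all $n\ge0$;*
2. *if $x\in E$, then $u_n$ divides $v_n$ in $\mathbb F_p[s]$ for infinitely many $n$;*
3. *if $x\notin E$, then there is no $n$ for which $u_n$ divides $v_n$, even in $\mathbb F_p[s,s^{-1}]$.*

*In particular, over either ring it is undecidable whether $u_n\mid v_n$ for some $n$, even for sequences satisfying one fixed recurrence relation.*

*Proof.* By Theorem 4.9, $E$ is definable using some number $r_0$ of variables, independent of $q$. Let $r=r_0+1$ and $q=p^r$. Apply Lemma 5.1 to the defining pairs for this $q$. We obtain terms $U,V$, not involving the last variable, such that $U[\mathbf a]$ is never zero and
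$$x\in E\iff\exists\,\mathbf a\in\mathbb P^r\ \ \big(a_1=x\text{ and }U[\mathbf a]\mid V[\mathbf a]\big). \tag{6}$$

Substitute the recurrences $Y_i(n)$ of Lemma 5.2 into $U$ and $V$, obtaining recurrences $U_n$ and $V_n$. Put
$$W_n=Z_n^2+s\big(Y_1(n)-s^{q^x}\big)^2.$$
Then $W_n=0$ iff $n=\langle\mathbf a\rangle$ for some $\mathbf a$ with $a_1=x$. In that case $U_n=U[\mathbf a]\ne0$ and $V_n=V[\mathbf a]$.

Since $\deg X_i(n)\le n$, the degrees of $U_n,V_n,W_n$ are less than $N=cn+c_x$ for suitable positive integers $c$ and $c_x$. Here $c$ is independent of $x$, and $c_x$ is computable from $x$. Define $u_n,v_n$ from $U_n,V_n,W_n$ by (5). By Lemma 5.3, $u_n\ne0$ and, over either ring,
$$\{n\mid u_n\text{ divides }v_n\}=\{\langle\mathbf a\rangle\mid a_1=x,\ U[\mathbf a]\text{ divides }V[\mathbf a]\}.$$
By (6), this set is nonempty iff $x\in E$. When nonempty it is infinite, since $a_r$ is unconstrained.

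It remains to find $M$ and $\beta$. Both $u_n$ and $v_n$ are polynomials in the recurrences
$$s^n,\quad(1+s)^n,\quad X_1(n),\ \dots,\ X_r(n).$$
Their coefficients lie in $\mathbb F_p[s]$ and are computable from $x$, and their total degrees are bounded independently of $x$. So they are linear combinations of a fixed finite list of recurrences $\alpha_jM_j^n\beta_j$. Let $M$ be the direct sum of the $M_j$, and let $\beta$ be the $\beta_j$ stacked. The coefficients of the two linear combinations give $\alpha$ and $\alpha'$.

For the last assertion, take $E$ undecidable. ∎

This determines the status of the problem over every finitely generated domain of positive characteristic.

**Corollary 5.5.** *Let $\Lambda$ be a finitely generated integral domain of characteristic $p$. The problem of whether two given recurrences over $\Lambda$ satisfy $v_n\in u_n\Lambda$ for some $n$ is decidable iff $\Lambda$ is finite.*

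*Proof.* See Appendix A. ∎

## 6 Controllability

### 6.1 Undecidability

**Theorem 6.1.** *For each prime $p$ there is a width $m$ such that, over any field $\mathsf k$ of characteristic $p$, the following problem is complete for the recursively enumerable sets, and hence undecidable:*

> *Given a cell $A$ of width $m$, is $\mathscr C_n(A)$ controllable for some $n\ge1$?*

*It remains undecidable under the promise that all proper segments are controllable, and that the set of controllable lengths is empty or infinite.*

*Proof.* Lemma 3.2 decides controllability for each $n$, so the problem is recursively enumerable.

Apply Theorem 5.4 to a complete recursively enumerable set $E$. Let $m$ be four more than the size of $M$. Given $x$, compute $\alpha,\alpha'$, and then the cell $A$ of Lemma 3.3. It has width $m$, and its proper segments are controllable. Since $u_n\ne0$, Lemma 3.2 says that $\mathscr C_n(A)$ is controllable iff $u_n\mid v_n$. This holds for infinitely many $n$ if $x\in E$, and for none otherwise. ∎

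**Corollary 6.2.** *For cells $A$ of this width, over $\mathsf k$:*

1. *No computable function of $A$ bounds the least controllable length whenever one exists.*
2. *No sound proof system with recursively enumerable theorems proves every true statement of the form "no chain of $A$ is controllable".*
3. *It is undecidable whether $\mathscr C_n(A)=\{0\}$ for some $n$.*

*Proof.* A bound as in (1) would reduce the problem of Theorem 6.1 to finitely many tests. A proof system as in (2) would make its complement recursively enumerable. For (3), the cells constructed above have $u_n\ne0$, so by Lemma 3.2 their chains are controllable exactly when they are zero. ∎

### 6.2 Comparison with earlier methods

The pullback test of [FSR, §6.1] decides controllability of any one chain, as do polynomial matrix methods for networks [FH]. The interconnection criterion of [FSR, §6.2] is only sufficient, and one might hope to refine it into a complete compositional analysis. Theorem 6.1 limits every such refinement in positive characteristic. Whatever data are computed from the cell, no algorithm can tell from them whether some chain is controllable. Similarly, the equational theory of [FSR] is complete for each fixed length, but adding induction principles to it cannot escape Corollary 6.2(2).

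The undecidability depends on the biinfinite semantics of [FSR]. In the earlier calculus of Bonchi, Sobociński and Zanasi [BSZ], streams are Laurent series and so have a finite past. There $u_nz=0$ with $u_n\ne0$ forces $z=0$. The same diagram $\mathsf{In}\,;A^n;\mathsf{Out}$ then denotes zero iff
$$(A^n)_{21}\ne0\quad\text{or}\quad(A^n)_{31}=0.$$
By Derksen's theorem [De], one can compute an automaton recognising the base-$p$ expansions of these $n$. The problem in Corollary 6.2(3) is therefore decidable for streams with a finite past, and undecidable for biinfinite streams.

## 7 Conclusion

In positive characteristic, one linear cell repeated in series between two stateless terminations suffices to make the existence of a controllable length undecidable. The cause is that divisibility between recurrences, unlike their vanishing, can express addition and multiplication of the positions of the digits of the index.

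Three questions remain. Our proof uses the Frobenius map throughout, and says nothing about chains over $\mathbb Q$ or $\mathbb R$. It does not determine whether one can decide that every length is controllable. Finally, the width $m$ comes from a universal Diophantine equation and is very large, so it would be interesting to know for which small widths the problem is decidable.

## Appendix A: Proof of Corollary 5.5

If $\Lambda$ is finite, the powers of a matrix are ultimately periodic, with a computable preperiod and period. The problem is then decidable.

If $\Lambda$ is infinite, it contains an element $t$ transcendental over $\mathbb F_p$. By generic freeness [Ei, Theorem 14.4], there is a nonzero $g\in\mathbb F_p[t]$ such that $\Lambda[1/g]$ is a free module over $\mathbb F_p[t,1/g]$. Replacing $g$ by $tg$, we may assume that $g$ is nonconstant. This free module is nonzero, so any element of $\mathbb F_p[t]$ that is invertible in $\Lambda$ is already invertible in $\mathbb F_p[t,1/g]$.

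Embed $\mathbb F_p[s]$ in $\Lambda$ by $s\mapsto g$, and let $u,v\in\mathbb F_p[s]$ with $u\ne0$. If $u$ divides $v$ in $\mathbb F_p[s]$, then it does so in $\Lambda$.

Now suppose that $u$ divides $v$ in $\Lambda$. Write $v/u=v'/u'$ in lowest terms in $\mathbb F_p[s]$. Bézout's identity shows that $u'$ is invertible in $\Lambda$. Write $u'=s^ju''$ with $u''(0)\ne0$. In $\mathbb F_p[t]$, the polynomial $u''(g)$ divides a power of $g$ and is coprime to $g$, so it is constant. Hence $u''$ is constant, and $u$ divides $v$ in $\mathbb F_p[s,s^{-1}]$.

For the recurrences of Theorem 5.4, it follows that $v_n\in u_n\Lambda$ for some $n$ iff $x\in E$. Taking $E$ undecidable completes the proof. ∎
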